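\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sA{{\mathsf A}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\Tot{\mathrm{Tot}}
\def\negl{\mathrm{negl}}
\allowdisplaybreaks

\title{Near Optimality of Quantized Policies at a Doubly Logarithmic Rate\\ in Finite-State Partially Observed Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of bits needed to describe a near optimal action grows with the horizon. Consider a partially observed Markov decision process with $d$ hidden states, costs in $[0,1]$, a Borel action space, and an observation channel that does not depend on the action. Let $\beta$ be the discount factor and $H=1/(1-\beta)$. We construct a set of at most $(2\varepsilon^{-1}\log_2 (2H))^{C(d)}$ actions that attains the optimal normalized discounted cost to within $\varepsilon$. The same set works for every channel and every prior, and no continuity, mixing or observability condition is needed. For $d\ge4$ and fixed $\varepsilon<1$, some models need $(\log H)^{d-3-o(1)}$ actions. For such fixed $d$ and $\varepsilon$, the worst-case quantizer rate is therefore $\Theta(\log\log H)$, whereas uniform quantization can require order $\log H$. For the average cost and $d\geq5$, the number of actions cannot be bounded in terms of $d$ and $\varepsilon$.
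\end{abstract}

\noindent\emph{Keywords:} stochastic control, quantization, partially observed Markov decision processes, rate of approximation.

\section{Introduction}

This paper concerns the size of a near optimal finite action set for a partially observed Markov decision process (POMDP). If a controller uses only the actions in a finite set $\Lambda$, it can send $\log_2|\Lambda|$ bits per stage to an actuator that merely looks up a table. The size of $\Lambda$ also enters the cost of planning and learning in the reduced model.

Saldi, Y\"uksel and Linder \cite{SYL} proved that fine nets of a compact action space are near optimal under weak continuity, and applied this to discounted POMDPs. They noted that their argument gives no bound in terms of the quantizer rate. Their qualitative theorem is still the usual way to make the action space of a POMDP finite \cite{SYL2,KBY,DPY}. The rate bounds available under Lipschitz conditions \cite{SLY} have constants polynomial in the effective horizon $H=1/(1-\beta)$. Such bounds call for polynomially many actions in $H$, that is, order $\log H$ bits.

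We ask how many actions are really needed when the number $d$ of hidden states is fixed. We show that polylogarithmically many in $H$ always suffice (Theorem~\ref{main}), and that this many can be necessary when $d\ge4$ (Theorem~\ref{converse}). The upper bound holds for arbitrary dynamics, costs in $[0,1]$, and any action-independent observation channel. We also show that the average cost problem for POMDPs, raised in \cite{SYL}, admits no bound in terms of $d$ and the accuracy when $d\geq5$.

Earlier results with mild dependence on the horizon need more structure. Under full observation, small relative errors in the transition probabilities have a small effect uniformly in $H$ \cite{Solan}. For automata of bounded width, the effect of a small bias grows polylogarithmically \cite{BV,Stein}. For POMDPs, approximations of the belief or the history are known under filter contraction \cite{DKY} or observability \cite{GMR}. Finite-memory policies are near optimal for the average cost of finite models, without a bound on the memory \cite{CSZ}. In a general POMDP, however, a relative error of order $H^{-1/2}$ can change the optimal cost by a constant (Example~\ref{ex2}). Thus our theorem is not a continuity statement about the value. The quantized controller may have to act quite differently from the original one.

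The proof borrows several tools. The action set uses barycentric spanners \cite{AK}. Signed mixtures of available operations, and extrapolation to zero noise, come from quantum error mitigation \cite{TBG}. Our potential function uses Lewis weights \cite{Lewis}. The tubes in Section~\ref{sec4} are a quantitative relative of the decomposition--separation theorem \cite{Sonin}. The converse stores a counter in small probabilities, an idea familiar from probabilistic automata \cite{CL}.

\emph{Organization:} Section~\ref{sec2} formulates the problem. Section~\ref{sec3} proves the upper bound, except for one lemma which is proved in Section~\ref{sec4}. Section~\ref{sec5} gives the converse results, and Section~\ref{sec6} lists what remains open.

\section{Partially Observed Markov Decision Processes}\label{sec2}

The hidden state space $\sX$ has $d$ elements. The action space $\sA$ and the observation space $\sY$ are Borel spaces. The transition probability $p(x'|x,a)$ and the cost $c(x,a)\in[0,1]$ are measurable in $a$. The observation $y_t$ has law $r(\,\cdot\,|x_t)$. A policy $\varphi$ selects $a_t$, possibly at random, given $a_0,y_1,\dots,a_{t-1},y_t$. For an initial belief $z$, which is the law of $x_0$, the normalized discounted cost is
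\[
J(\varphi,z)=(1-\beta)\,\E_z^\varphi\sum_{t\ge0}\beta^tc(x_t,a_t).
\]
Let $J^*(z)$ be its infimum over all policies, and $J^*_\Lambda(z)$ its infimum over policies with actions in $\Lambda\subset\sA$.

\subsection{Problem Formulation}

For finite $\Lambda$, the value $J^*_\Lambda$ is attained by a deterministic stationary policy of the belief-MDP \cite{HL}. This is a quantizer policy in the sense of \cite{SYL}, of rate at most $\log_2|\Lambda|$.

\medskip
\noindent\textbf{(P)} Find the growth in $H$ of the least number $N(d,H,\varepsilon)$ such that every model with $d$ hidden states has a set $\Lambda$ of at most that size with $J^*_\Lambda\le J^*+\varepsilon$.

\subsection{Absolute Accuracy versus Relative Accuracy}

Two examples show why rounding the actions does not solve \textbf{(P)}.

\begin{example}
Let $\sA=[0,1]$. From a cost-free state, action $a$ leads with probability $|a-a^*|$ to an absorbing state of cost one. The optimal cost is zero. A set that misses $(a^*-1/H,a^*+1/H)$ has cost at least $\beta/(1+\beta)$. So a uniform net that works for all $a^*$ has order $H$ points.
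\end{example}

\begin{example}\label{ex2}
The state is $(\theta,y)\in\{0,1\}^2$, where $\theta$ is a fixed fair bit and only $y$ is observed. An action consists of a guess of $\theta$ and a number $b\in\{0,K/\sqrt H\}$. A wrong guess costs one, and the next $y$ equals one with probability $1/2+\theta b$. By Hoeffding's inequality, the optimal cost is at most $1/H+2/K^2$. If only $b=0$ is kept, the cost is $1/2$. Yet the two values of $b$ give transition probabilities with ratio $1+O(K/\sqrt H)$.
\end{example}

\section{Near Optimality of Quantized Policies with Discounted Cost}\label{sec3}

Fix $\varepsilon\in(0,1)$ and put
\[
n=d+2,\quad \Omega=\max\{20H/\varepsilon,\Omega_0\},\quad L=\ln\Omega,\quad \ell=\lceil L^2\rceil,\quad \tau=\Omega^{-4n-1},
\]
where $\Omega_0$ is sufficiently large in terms of $d$. The positive constants $C,c$, and those in $O(\cdot)$, depend only on $d$ and may change from line to line. A quantity is \emph{negligible}, written $\negl$, if it is $O(e^{-cL^2})$. It remains negligible when multiplied by a fixed power of $\Omega$. Inequalities and relative errors for vectors and matrices are entrywise.

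Add two absorbing states $\bot,\top$ to $\sX$. Let $A_a$ be the stochastic $n\times n$ matrix with
\[
A_a(x,x')=\beta p(x'|x,a),\quad A_a(x,\bot)=(1-\beta)c(x,a),\quad A_a(x,\top)=(1-\beta)(1-c(x,a))
\]
for $x,x'\in\sX$. Then $J(\varphi,z)$ is the probability of absorption in $\bot$.

Given $\alpha\in(0,1)$, construct $\Lambda$ as follows. Put two actions in the same class if each entry of $A_a+\tau$ lies in the same dyadic interval for both. In each class, choose among its matrices a basis of their linear span whose volume is at least half the supremum. By Cramer's rule, every matrix in the class has coordinates in $[-2,2]$. Divide the coordinate cube into cubes of side $\alpha/(n^4+2n^2)$. Let $\Lambda$ contain the basis actions and one action from each occupied cube. Then
\begin{equation}\label{size}
|\Lambda|\le (CL/\alpha)^{n^2}.
\end{equation}
The construction does not use the channel $r$. The main result is the following.

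\begin{theorem}\label{main}
For a suitable $\alpha=\alpha(d,H,\varepsilon)$, the set $\Lambda$ satisfies
\[
|\Lambda|\le\bigl(2\varepsilon^{-1}\log_2(2H)\bigr)^{C(d)},
\]
and $J^*_\Lambda(z)\le J^*(z)+\varepsilon$ for every channel $r$ and every initial belief $z$.
\end{theorem}

Every action is a signed mixture of actions in $\Lambda$ with a small negative part. We extend this property to longer and longer blocks of a policy. There are $n$ rounds, and each lowers by one the rank of the matrices through which a block acts on the hidden state. At rank zero, the block is the whole policy.

Until the proof of the theorem, let $r$ be a channel on the $n$ states with finitely many outputs. Put $\bar r(y)=n^{-1}\sum_xr(y|x)$. We work in the \emph{auxiliary model}, where action $a$ moves $x$ to $x'$ and produces $y$ with probability
\begin{equation}\label{aux}
M^a_y(x,x')=(1-\tau)A_a(x,x')r(y|x')+\tau\bar r(y)/n .
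\end{equation}

An \emph{instrument} is a finite family $M=(M_j)$ of nonnegative $n\times n$ matrices with $\sum_jM_j\one=\one$. The entry $M_j(x,x')$ is the probability of outcome $j$ and final state $x'$, starting from $x$. Families are normed by $\max_x\sum_{j,x'}|M_j(x,x')|$.

An instrument is \emph{implementable} if it is produced by a randomized policy with actions in $\Lambda$ that stops after a bounded number of stages and announces an outcome. A family at negligible distance from such an instrument is \emph{nearly implementable}. For instruments, this property is preserved by mixing, by merging outcomes, and by adaptive composition of at most $\Omega^2$ instruments.

\begin{definition}
An instrument $M$ is \emph{$\alpha$-realizable} if there is a family $D$, with $|D_j|\le M_j$ and $\sum_jD_j\one=0$, such that $M+sD$ is nearly implementable for all $s\in[\alpha,1]$.
\end{definition}

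\begin{lemma}\label{signed}
Suppose an instrument satisfies $M=\sum_iw_iK^i+\negl$, where $\sum_iw_i=1$ and the $K^i$ are nearly implementable instruments. If $K^-:=\sum_{w_i<0}|w_i|K^i\le\alpha M$, then $M$ is $\alpha$-realizable.
\end{lemma}

\begin{proof}
Let $t=\sum_{w_i<0}|w_i|\le\alpha$, $K^+=\sum_{w_i>0}w_iK^i$ and $D=(K^--tM)/\alpha$. Up to a negligible error,
\[
M+sD=(1-st/\alpha)K^++(s/\alpha-1+st/\alpha)K^-.
\]
For $s\in[\alpha,1]$ this is a convex combination of the $K^i$.
\end{proof}

Let $\mathcal E(s_0)\subset\{|s|\le2s_0\}$ be the filled complex ellipse with foci $0,s_0$ whose semi-axes sum to $(1+1/\ell)s_0/2$. The classical facts about polynomials used below can be found in \cite{DL}.

\begin{lemma}\label{extra}
Let $M$ be an instrument, and let $\ell^4\alpha/s_0\le c$. Let $F(s)$ be a polynomial family with $F(0)=M+\negl$ and $|F(s)|\le2M$ on $\mathcal E(s_0)$. Suppose that for $s\in[\alpha,s_0]$ it is nonnegative, has total row sums at most one, and is nearly implementable. Then $M$ is $C\ell^4\alpha/s_0$-realizable.
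\end{lemma}

\begin{proof}
Truncate the Chebyshev series of $F$ on $[0,s_0]$ at degree $\ell^2$. The error is at most $C\ell(1+1/\ell)^{-\ell^2}M$, which is negligible. Interpolate at the $\ell^2+1$ Chebyshev extreme points $s_i$ of $[\alpha,s_0]$. This gives $M=\sum_iw_iF(s_i)+\negl$, with $\sum_iw_i=1$ and
\[
\sum_i|w_i|=\cosh\Bigl(\ell^2\operatorname{arcosh}\frac{s_0+\alpha}{s_0-\alpha}\Bigr)\le1+C\ell^4\alpha/s_0 .
\]
Complete each $F(s_i)$ to an instrument by adding negligible multiples of the rows of $M$. Now apply Lemma~\ref{signed}.
\end{proof}

The square root in the next lemma is essential.

\begin{lemma}\label{compose}
An adaptive composition of at most $N\le\Omega^2$ instruments, each $\alpha$-realizable, is $L^{11}\sqrt N\alpha$-realizable, provided this number is at most one.
\end{lemma}

\begin{proof}
Replace each factor $M$ by $M+sD$. This multiplies the probability of a path of states and outcomes by $\prod_t(1+s\xi_t)$, where $\xi_t$ is the corresponding entry of $D/M$. Under the original law, from any initial state, the $\xi_t$ are martingale differences bounded by one.

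Put $s_0=1/(L^2\sqrt N)$. Let $F(s)$ be the contribution of the paths with $|\sum_t\xi_t|\le L\sqrt N$. On these paths, $|\prod_t(1+s\xi_t)|\le2$ for $|s|\le2s_0$. The other paths have probability at most $2e^{-L^2/2}$ by Azuma's inequality. For $0\le s\le s_0$ their mass is still negligible, by Cauchy--Schwarz and $\E\prod_t(1+s\xi_t)^2\le(1+s^2)^N\le2$. Lemma~\ref{extra} applies.
\end{proof}

For a $k\times n$ matrix $G$, define
\[
\Phi(G)=\inf_\pi\det\bigl(G\operatorname{diag}(\pi)^{-1}G^{\mathsf T}\bigr)^{1/(2k)},
\]
where $\pi$ ranges over positive probability vectors. We have $\det(GG^{\mathsf T})^{1/(2k)}\le\Phi(G)\le C\|G\|$.

\begin{lemma}\label{lewis}
Let $G$ have positive entries and rank $k$. There are a positive probability vector $\pi$ and vectors $\psi(x)\in\mathbb R^k$, with $|\psi(x)|^2=k$, that have the following property. For a positive matrix $K$, let $(X_0,X')$ have law proportional to $\pi(x)K(x,x')$, and put
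\[
U=\psi(X_0),\qquad \Gamma(K)=\E\bigl[\E[U|X']\,\E[U|X']^{\mathsf T}\bigr].
\]
Then
\begin{equation}\label{drop}
\Phi(GK)\le\Phi(G)\,(\pi K\one)\,\bigl(1-c\|\Gamma(K)-I\|^2\bigr).
\end{equation}
In particular, $\sum_j\Phi(GK_j)\le\Phi(G)$ for every instrument of positive matrices.
\end{lemma}

\begin{proof}
The determinant tends to infinity at the boundary of the simplex, so it has a minimizer $\pi$. Let $\Sigma=G\operatorname{diag}(\pi)^{-1}G^{\mathsf T}$ and $\psi(x)=\Sigma^{-1/2}G(\cdot,x)/\pi(x)$. Then $\sum_x\pi(x)\psi(x)\psi(x)^{\mathsf T}=I$. The Lagrange condition says that $|\psi(x)|^2$ is constant, and hence equal to $k$.

Using the law of $X'$ in the infimum for $GK$ gives $\Phi(GK)\le\Phi(G)(\pi K\one)\det\Gamma(K)^{1/(2k)}$. The eigenvalues $g_i$ of $\Gamma(K)$ are nonnegative and sum to at most $k$. Therefore $\sum_i\ln g_i\le\sum_i(\ln g_i-g_i+1)\le-c\sum_i(g_i-1)^2$.
\end{proof}

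Call a matrix \emph{tame} if its entries are positive and have ratios at most $\Omega^C$. A product of any number of tame matrices is tame, since the first factor controls ratios between rows and the last controls ratios between columns. A matrix \emph{almost has rank $k$} if it differs from a matrix of rank at most $k$ by a negligible multiple of its largest entry. Outcomes with zero matrix are discarded.

\begin{definition}
A \emph{plan} is a finite rooted tree, of depth between $1$ and $\Omega^2$, with an instrument of tame matrices at each non-leaf node. The outcomes of this instrument are the children of the node. The plan has \emph{accuracy $\alpha$} if all these instruments are $\alpha$-realizable. It has \emph{order $k$} if the matrix of each edge into a non-leaf node almost has rank $k$.
\end{definition}

Let $\Tot_v$ be the sum, over the paths from $v$ to a leaf, of the products of the edge matrices. Write $\Tot$ for its value at the root. A plan of order zero is a single instrument.

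\begin{lemma}\label{piece}
Consider a plan of order $k\ge1$ and accuracy $\alpha\le L^{-C}$, with $C$ large. Let $G$ be a positive $k\times n$ matrix of rank $k$. There are an $L^C\alpha$-realizable instrument $(K_j)$ of tame matrices and non-root nodes $v(j)$ such that
\begin{equation}\label{pieceeq}
\sum_jK_j\Tot_{v(j)}=\Tot,\qquad
\sum_{j:\ v(j)\text{ not a leaf}}\Phi(GK_j)\le(1-\alpha L^{-C})\,\Phi(G).
\end{equation}
The policies realizing $K$ run at most $\Omega^2$ of those realizing the instruments of the plan.
\end{lemma}

This lemma is proved in Section~\ref{sec4}.

\begin{lemma}\label{descent}
A plan of order $k\ge1$ and accuracy $\alpha\le L^{-C}$, with $C$ large, can be replaced by a plan of order $k-1$ and accuracy $L^C\sqrt\alpha$, with a negligible change in $\Tot$.
\end{lemma}

\begin{proof}
From each non-leaf node we define a block. First apply the instrument at that node. If the outcome is not a leaf, its matrix $M$ almost has rank $k$. Let $G$ consist of $k$ rows of $M$ of maximal volume. Every row of $M$ is a bounded linear combination of these, up to $\negl\cdot\|M\|$.

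Now apply Lemma~\ref{piece} repeatedly. After outcome $j$, replace $G$ by $GK_j$ and pass to the subplan at $v(j)$. End the block at a leaf, when $G$ loses rank, or after $\lceil L^{C+2}/\alpha\rceil$ applications. By Lemma~\ref{compose}, the block is $L^C\sqrt\alpha$-realizable.

By \eqref{pieceeq}, the sum of the final values $\Phi(G)$ over non-leaf outcomes is a negligible number $e$. Let $B$ be the matrix of such an outcome. If $\Phi(G)\le\sqrt e\,\|B\|$, then $B$ almost has rank $k-1$. Here tameness keeps the error in the remaining rows negligible relative to $\|B\|$. The other non-leaf outcomes have total norm at most $\sqrt e$, and we declare them to be leaves.

Concatenating blocks gives the new plan. The first identity in \eqref{pieceeq} shows that $\Tot$ changes only through the newly declared leaves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Extend the given channel to $\bot,\top$ arbitrarily. Partition $\sY$ into finitely many sets, on each of which the densities of the $r(\cdot|x)$ with respect to their average vary by at most $\Omega^{-3}$. Reporting only the set gives a finite channel. A controller with the original channel can imitate the finite one exactly. Conversely, resampling within the set imitates the original channel with error at most $\Omega^{-3}$ per stage.

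Let $g$ be the indicator of the complement of $\top$. Fix $z$, truncate a near optimal policy after $\lfloor\Omega^2\rfloor$ stages, pass to the finite channel, and fix its randomization favorably. In the auxiliary model \eqref{aux} this gives a plan of order $n$ with
\[
z\,\Tot\,g\le J^*(z)+4/\Omega .
\]

This plan has accuracy $\alpha$. Indeed, $A_a=A_{a'}+\sum_iw_iA_{b_i}$, where $a'\in\Lambda$ represents the cube of $a$ and the $b_i$ are the basis actions. Here $|w_i|\le\alpha/(n^4+2n^2)$, and $\sum_iw_i=0$ by taking row sums. The same identity holds for the instruments $M^a$, and $M^{b_i}\le(n^2+2)M^a$. So Lemma~\ref{signed} applies.

Take $\alpha=(\varepsilon L^{-C'})^{2^n}$ with $C'$ large, and apply Lemma~\ref{descent} $n$ times. We obtain a single $(\varepsilon/2)$-realizable instrument. Hence some policy with actions in $\Lambda$ stops with expected value of $g$ at most $J^*(z)+4/\Omega+\varepsilon/2+\negl$.

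Each round multiplies the number of stages by at most $\Omega^4$. Removing the $\tau$-term from \eqref{aux} therefore costs at most $\Omega^{4n}\tau=1/\Omega$. Any continuation of this policy within $\Lambda$ has cost at most $J^*(z)+\varepsilon$. The size bound follows from \eqref{size}.
\end{proof}

\section{Simulation of Long Blocks}\label{sec4}

In this section we prove Lemma~\ref{piece}. As long as $\Phi$ does not drop, the hidden state carries a label that neither changes nor is revealed. We build a simulator that corrects the law of the observed history for one value of the label. If the correction also works for the other values, Lemma~\ref{extra} applies to a long block. If it fails, the simulator's own record reveals something about the label, and we use this to make $\Phi$ drop.

We use small parameters $\delta=\ell s_0$ and $\kappa\le\delta$. The first is fixed in Section~\ref{sim}. The second is a sufficiently large power of $1/L$, fixed last. No constant before that point depends on the choice of $\kappa$.

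\subsection{Labels and Tubes}

Take $\pi,\psi$ from Lemma~\ref{lewis}, and run the plan with $X_0\sim\pi$. For a node $h$ at depth $t$, let $\Pi_h$ be the product of the matrices leading to it. Put $P(h)=\pi\Pi_h\one$, $\pi_h=\pi\Pi_h/P(h)$ and $\Gamma_h=\Gamma(\Pi_h)$.

Join states $x,x'$ if $|\psi(x)-\psi(x')|\le\kappa^2$, and call the connected components \emph{groups}. Suppose that
\begin{equation}\label{reg}
\|\Gamma_h-I\|\le\kappa^6.
\end{equation}
Given $h$, the mean square error in estimating $U$ from $X_t$ is $k-\operatorname{tr}\Gamma_h\le k\kappa^6$. By Chebyshev's inequality, the group of $X_0$ can then be decoded from $X_t$ with error probability $O(\kappa^2)$.

A node $h_1$ at depth one is \emph{regular} if it is not a leaf and satisfies \eqref{reg}. Given such a node, the joint law of the group and the decoded group is diagonal up to $O(\kappa^2)$, and almost has rank $k$. So $k$ groups carry all but $O(\kappa^2)$ of the mass. Number them $1,\dots,k$, and give all other groups the number $0$. In the subtree of $h_1$, the \emph{label} $\Theta$ is the number of the group of $X_0$.

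For any positive matrix $K$, the matrix $\E[UU^{\mathsf T}]$ in Lemma~\ref{lewis} has trace $k$ and exceeds $\Gamma(K)$ in the semidefinite order. So it equals $I+O(\|\Gamma(K)-I\|)$. Taking $K=\Pi_{h_1}$ shows that the vectors $\psi/\sqrt k$ of the $k$ groups are orthonormal up to $O(\kappa^2)$. Consequently, under the law given by any $K$,
\begin{equation}\label{unif}
\Pr(\Theta=\theta)=1/k+O\bigl(\kappa^2+\Pr(\Theta=0)+\|\Gamma(K)-I\|\bigr),\qquad 1\le\theta\le k.
\end{equation}

A proper descendant $h$ of $h_1$ is \emph{regular} if it satisfies \eqref{reg} and $\Pr(\Theta=0\mid h)\le\kappa$. For $1\le\theta\le k$, define the disjoint sets
\[
S_h^\theta=\{x:\Pr(\Theta=\theta\mid X_t=x,h)>1/2\}.
\]
If $h$ is regular and $h_1,\dots,h_t=h$ is the path to it, then
\begin{equation}\label{tube}
\Pr\bigl(\Theta\ne0\text{ and }X_j\in S^\Theta_{h_j}\text{ for all }1\le j\le t\bigm|h\bigr)=1-O(\kappa).
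\end{equation}
To see this, note that $\Pr(\Theta=\theta\mid X_j,h_j)=\Pr(\Theta=\theta\mid X_j,\dots,X_t,h)$ is a martingale as $j$ decreases. At $j=t$ it is within $O(\kappa)$ of $1_{\{\Theta=\theta\}}$ in mean. Doob's inequality gives \eqref{tube}. We call the sequence of sets $S^\theta_{h_j}$ the \emph{$\theta$-tube}.

On each path, call the first non-root node that is a leaf or is not regular an \emph{exit}. A node is \emph{inner} if it strictly precedes the exit and its depth is a positive multiple of $\ell$. From now on we use the tree formed by the root, the inner nodes and the exits.

Let $v$ be a child of $u$ in this tree, and put $p_v=P(v)/P(u)$. Let $M_v(s)$ be the product of the at most $\ell$ matrices $M+sD$ from $u$ to $v$. For inner $v$, write
\[
M_v(s)=\sum_{\theta=1}^kT_v^\theta(s)+R_v(s),\qquad f_v^\theta(s)=T_v^\theta(s)\one .
\]
Here $T^\theta_v$ sums over the state paths that lie in the $\theta$-tube at all $\ell-1$ intermediate times. For these matrices and vectors, and for $\nu$ below, omitting $s$ means $s=0$. For $|s|\le c/\ell$, the sum over any set of state paths equals its value at zero times $1+O(\ell|s|)$. Let $\pi^\theta$ be the restriction of $\pi$ to the states with label $\theta$.

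\begin{lemma}\label{tubes}
Let $v$ be inner with parent $u$, and let $|s|\le2s_0$.
\begin{itemize}
\item[(a)] $\pi_uR_v\le\frac12p_v\pi_v$.
\item[(b)] There is a row vector $\nu_v^\theta(s)$, polynomial of degree at most $\ell$ and with entries summing to one, such that
\[
\nu_v^\theta\ge\Omega^{-C}e^{-L^2},\qquad \nu_v^\theta(s)=\nu_v^\theta\,(1+O(\ell|s|)),\qquad T_v^\theta(s)=f_v^\theta(s)\nu_v^\theta(s)+\negl\cdot p_v .
\]
\item[(c)] If $v_1,\dots,v_t=v$ are the inner nodes leading to $v$, then
\[
\frac{\pi^\theta T^\theta_{v_1}\cdots T^\theta_{v_t}}{P(v)}=\Bigl(\frac1k+O(\kappa)\Bigr)\nu_v^\theta+\negl,
\qquad
\prod_{j=2}^t\frac{\nu^\theta_{v_{j-1}}f^\theta_{v_j}}{p_{v_j}}=1+O(\kappa).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider an edge $h\to h'$ of the original plan between regular non-leaf nodes. Let $B(x',\cdot)$ be the law of the previous state, given $h'$ and the current state $x'$. By tameness, $B$ almost has rank $k$.

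Let $\phi^\theta$ be the law of the previous state given $h'$ and given that the current state is in $S^\theta_{h'}$. It is a convex combination of rows of $B$. By \eqref{unif} and \eqref{tube}, the backward chain started from $\phi^\theta$ lies in the $\theta$-tube with probability $1-O(\kappa)$. Thus the $\phi^\theta$ are nearly disjointly supported, and they span the rows of $B$ up to a negligible error. Evaluating on the sets $S_h^\theta$ identifies the coefficients:
\[
B(x',\cdot)=\sum_\theta B(x',S_h^\theta)\,\phi^\theta+O(\kappa)\qquad\text{for every }x'.
\]
Applied to the last edge before $v$, this proves (a).

It also shows that $B$, restricted to the columns in $S_h^\theta$, is within $O(\kappa)$ of rank one. After $M$ is replaced by $M+sD$, its matrix of $2\times2$ minors therefore has norm $O(\kappa+s_0)\le1/2$. Multiply $\ell-1$ such factors and undo the normalization. This shows that all $2\times2$ minors of $T_v^\theta(s)/p_v$ are at most $\Omega^C2^{-\ell}$.

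Also $\one^{\mathsf T}T_v^\theta\one\ge cp_v$. Normalize $\one^{\mathsf T}T_v^\theta(s)+e^{-L^2}p_v\one^{\mathsf T}$ to have sum one. The resulting vector satisfies the three relations in (b), and is analytic for $|s|\le c/\ell$. By Cauchy's estimates, its Taylor polynomial of degree $\ell$ satisfies them too.

The row vector in (c) has sum $1/k+O(\kappa)$ by \eqref{unif} and \eqref{tube}. By (b), it is a multiple of $\nu_v^\theta$ up to a negligible error. The ratios of its successive sums are the factors in the product, up to relative negligible errors. So the product telescopes.
\end{proof}

\subsection{The Simulator}\label{sim}

For an initial state $x_0$, put $\mu_u=\Pi_u(x_0,\cdot)/P(u)$. For an inner node $v$ with parent $u$, put
\[
\gamma_v^\theta=\mu_uf_v^\theta/p_v,\qquad \mu^R_v=\mu_uR_v/p_v,\qquad\text{so that}\quad
\mu_v=\sum_\theta\gamma_v^\theta\nu_v^\theta+\mu^R_v+\negl .
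\]
By tameness, $\gamma_v^\theta$ and the entries of $\mu_v$ lie in $[\Omega^{-C},\Omega^C]$.

The \emph{type} of $v$ records the integer parts of the logarithms, to base $1.01$, of all the numbers $\gamma_v^\theta$, $\nu_v^\theta(x)$ and $\mu_v^R(x)+e^{-L^2}$, for all $x_0,\theta,x$. There are at most $m=L^C$ types. We write $\sigma\sim u$ if $\sigma$ and $u$ have the same type, and we fix $\delta=c/(m\ell L)$ with $c$ small.

Let $\sigma\sim u$ be inner nodes, with $\sigma$ equal to $u$ or an ancestor of it. For the inner children $v$ of $u$, define
\[
\lambda^\theta_{\sigma,u}(v;s)=\nu_\sigma^\theta(s)f_v^\theta(s).
\]
Assign the remaining mass to a symbol $\dagger$, so that the total is one. The mass of $\dagger$ is also a sum over state paths, namely those that reach an exit or leave the $\theta$-tube. Write $\lambda_u^\theta=\lambda^\theta_{u,u}(\cdot\,;0)$. Then $\lambda^\theta_{\sigma,u}(\cdot\,;s)$ equals $\lambda_u^\theta$ with relative error at most $0.02$, and with relative error $O(\ell|s|)$ if $\sigma=u$. Put
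\[
W_{\sigma,u}=\begin{cases}C_0\ell s,&\sigma=u,\\ 1/10,&\sigma\ne u,\end{cases}
\qquad
w_{\sigma,u}(v;s)=\lambda_u^1(v)-(1-W_{\sigma,u})\lambda^1_{\sigma,u}(v;s).
\]
The numbers $w_{\sigma,u}(v;s)$, including $v=\dagger$, sum to $W_{\sigma,u}$. For a large constant $C_0$,
\begin{equation}\label{wbound}
|w_{\sigma,u}(v;s)-W_{\sigma,u}\lambda_u^1(v)|\le\tfrac12|W_{\sigma,u}|\,\lambda_u^1(v).
\end{equation}
In particular, they are nonnegative for $s\in[0,s_0]$.

For $s\in[0,s_0]$, the simulator first applies the instrument $(M_v(s))_v$ of the root. Its state is then a pair $(\sigma,u)$, where $u$ is the current node and $\sigma$ is the last node reached by a real move. At an exit it stops and announces that exit. At an inner node $u$ it halts with a probability $\zeta_u$, specified below. If it does not halt, it proceeds as follows.
\begin{itemize}
\item If $\sigma\sim u$, then with probability $1-W_{\sigma,u}$ it makes a \emph{real move}: it applies $(M_v(s))_v$ to the system and goes to $(v,v)$. With probability $w_{\sigma,u}(v;s)$ it makes a \emph{virtual move} to $(\sigma,v)$, without touching the system.
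\item If $\sigma\not\sim u$, it makes a virtual move to $(\sigma,v)$ with probability $\lambda_u^1(v)$.
\end{itemize}
On halting, or on a virtual move to $\dagger$, it announces the last visited node that has the type of $\sigma$.

Let $F(s)$ be the resulting instrument. Let $\widehat F(s)$ be its refinement whose outcome is the complete record of the run. Both are nearly implementable for $s\in[\alpha,s_0]$, and both extend to complex $s$ as polynomials of degree $O(\Omega^2)$. At $s=0$ there are no virtual moves. So $F(0)$ is the original plan with a randomized stopping rule.

\subsection{Stability}

Fix $x_0$ and a path of inner nodes $v_1,v_2,\dots$, and write $t$ for $v_t$. For now ignore halting, which multiplies all weights at a given node by the same factor.

For $\sigma\le t$, let $\omega(\sigma,t)$ be the weight of the virtual moves from $(\sigma,\sigma)$ to $(\sigma,t)$, multiplied by $P(\sigma)/P(t)$. Thus $\omega(t,t)=1$. If $j\ge1$ of these moves start at nodes of the type of $\sigma$, then \eqref{wbound} and Lemma~\ref{tubes}(c) give $|\omega(\sigma,t)|\le C\delta2^{-j}$. Hence
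\begin{equation}\label{omega}
\sum_{\sigma<t,\ \sigma\sim t}|\omega(\sigma,t)|\le C\delta,\qquad \sum_{\sigma<t}|\omega(\sigma,t)|\le C\delta m .
\end{equation}
Start from $\bar\rho_0=\rho_0=\mu_0$, the point mass at $x_0$, and define
\begin{align*}
\rho_{t}&=\bar\rho_{t-1}M_{t}(s)/p_{t},&
\bar\rho_t&=\sum_{\sigma\sim t}\omega(\sigma,t)(1-W_{\sigma,t})\rho_\sigma,\\
b^\theta_{t}&=\bar\rho_{t-1}f^\theta_{t}(s)/p_{t},&
Z_t^\theta&=\sum_{\sigma}\omega(\sigma,t)b_\sigma^\theta .
\end{align*}
All sums are over $\sigma\le t$. The vector $P(t)\rho_t$ is the state distribution, unnormalized, on arrival at $t$ by a real move.

Put $\Delta^\theta_{\sigma,t}=\lambda^\theta_{\sigma,t}-\lambda^1_{\sigma,t}$, and define
\begin{align*}
\Xi_t^\theta(v)&=\frac1{\gamma_t^\theta}\Bigl[\sum_{\sigma\sim t}\omega(\sigma,t)(1-W_{\sigma,t})\,b_\sigma^\theta\,\Delta^\theta_{\sigma,t}(v;s)-Z_t^\theta\,\Delta^\theta_{t,t}(v;0)\Bigr],\\
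Y_t^\theta&=\sum_{j=1}^{t-1}\Xi_j^\theta(v_{j+1})/\lambda_j^\theta(v_{j+1}).
\end{align*}
These are polynomials in $s$ of degree $O(\Omega^2)$, and $\sum_v\Xi^\theta_t(v)=0$ when $\dagger$ is included. Let $\|\cdot\|_{\mathcal E}$ be the supremum norm on $\mathcal E(s_0)$. Call an inner node \emph{unstable} if $\|Y_t^\theta\|_{\mathcal E}>\delta$ for some $x_0$ and $\theta$.

\begin{lemma}\label{stable}
For $s\in\mathcal E(s_0)$, up to and including the first unstable node,
\[
|\rho_t-\mu_t|\le\mu_t/2,\qquad |b_t^\theta|\le2\gamma_t^\theta,\qquad|Z_t^\theta|\le2\gamma_t^\theta .
\]
\end{lemma}

\begin{proof}
We use induction on $t$. At $t=1$ all relative errors are $O(\delta)$. Let
\[
E_t=\max_{j\le t,\,\theta}|b_j^\theta/\gamma_j^\theta-1|.
\]

\emph{Entries.} Suppose the claims hold before time $t$, and that $E_t\le1$. Equality of types and \eqref{omega} give $|\bar\rho_j-\rho_j|\le C\delta\mu_j$ for $j<t$. We also have
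\[
\rho_j=\sum_\theta b_j^\theta\nu_j^\theta(s)+\rho_j^R+\negl,\qquad \rho^R_j:=\bar\rho_{j-1}R_j(s)/p_j .
\]
So the vectors $e_j=|\rho_j-\mu_j|-E_t\mu_j$ satisfy $e_j\le e_{j-1}R_j/p_j+C\delta\mu_j$ for $j\le t$. Iterate this $\ell$ times, or down to $e_0\le0$. The remaining term is negligible by Lemma~\ref{tubes}(a). Thus
\begin{equation}\label{entries}
|\rho_t-\mu_t|\le(E_t+C\delta\ell)\mu_t,\qquad |\rho^R_t-\mu^R_t|\le(E_t+C\delta\ell)\mu^R_t .
\end{equation}

\emph{Coefficients.} Suppose the claims hold through time $t$. Fix $\theta$, omit it where possible, and write $\lambda=\lambda_t^\theta(v_{t+1})/p_{t+1}$. Then
\[
\gamma_{t+1}=\gamma_t\lambda+I_t+\negl,\qquad
I_t=\Bigl(\sum_{\theta'\ne\theta}\gamma_t^{\theta'}\nu_t^{\theta'}+\mu_t^R\Bigr)f_{t+1}^\theta/p_{t+1}\ge0 .
\]
Put $i_t=I_t/\gamma_{t+1}$. By Lemma~\ref{tubes}(c) and the bounds on $\gamma$,
\begin{equation}\label{inflow}
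\gamma_\sigma\le C\gamma_t\quad(\sigma\le t),\qquad \sum_ti_t\le CL .
\end{equation}
The first inequality and \eqref{omega} give $Z_j=b_j+O(\delta m)\gamma_j$ for $j\le t+1$.

The definition of $w$ gives $(1-W_{\sigma,t})\lambda^\theta_{\sigma,t}+w_{\sigma,t}=\lambda_t^1+(1-W_{\sigma,t})\Delta^\theta_{\sigma,t}$. Summing over $\sigma$, we get
\[
Z_{t+1}=\lambda\bigl(Z_t+\gamma_t(Y_{t+1}-Y_t)\bigr)+I_t'+\negl,
\]
where
\[
I'_t=\sum_{\sigma\sim t}\omega(\sigma,t)(1-W_{\sigma,t})\Bigl(\sum_{\theta'\ne\theta}b_\sigma^{\theta'}\nu_\sigma^{\theta'}(s)+\rho_\sigma^R\Bigr)f_{t+1}^\theta(s)/p_{t+1}.
\]
The terms with $\sigma<t$ sum to $O(\delta)I_t+\negl$, by equality of types and \eqref{omega}. Using \eqref{entries} for $\sigma=t$, we obtain
\[
|I'_t-I_t|\le(E_t+C\delta\ell)I_t+\negl .
\]

Since $\Delta_{t,t}(v_{t+1};s)=O(\delta)p_{t+1}$, the increments of $Y$ are $O(\delta)$. So $|Y_j|\le C\delta$ up to and including the first unstable node. Now put $y_t=Z_t/\gamma_t-1-Y_t$. The recursions above give
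\[
y_{t+1}=(1-i_t)y_t-i_tY_{t+1}+(I_t'-I_t)/\gamma_{t+1}+\negl .
\]
Let $y_t^*=\max_{j\le t,\theta}|y_j^\theta|$. Since $E_t\le y_t^*+C\delta m$,
\[
y^*_{t+1}\le y^*_t+C\delta(m+\ell)\sum_\theta i_t^\theta+\negl .
\]
By \eqref{inflow} and the choice of $\delta$, we get $E_{t+1}\le C\delta(m+\ell)L\le1/4$. Together with \eqref{entries}, this completes the induction.
\end{proof}

We now define the halting probabilities by backward induction. Put $\zeta_u=1$ at unstable nodes. At any other inner node $u$, consider the chain that leaves $u$, moves according to the $\lambda^1$, and is subject to the later halting probabilities. Let $\vartheta_u$ be the probability that it ends without reaching another node of the type of $u$. Put $\zeta_u=\vartheta_u/(100m)$.

Consider the row $x_0$ of the outcome $u$ of $F(s)$, and omit the factors that it shares with $F(0)$. Halting at $u$ contributes $\zeta_u\sum_{\sigma\sim u}\omega(\sigma,u)\rho_\sigma$. By \eqref{wbound} and \eqref{omega}, the virtual excursions that start at $u$ and do not return to its type contribute at most $C\delta\vartheta_u\mu_u\le C\delta m\zeta_u\mu_u$ in modulus. The corresponding row of $F(0)$ is $\zeta_u\mu_u$. For an exit $v$ below $u$, the rows to compare are $\bar\rho_uM_v(s)$ and $\mu_uM_v$. Lemma~\ref{stable} therefore gives
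\begin{equation}\label{dom}
|F(s)|\le2F(0)\qquad\text{on }\mathcal E(s_0).
\end{equation}
By Lemma~\ref{extra}, $F(0)$ is $L^C\alpha$-realizable.

\subsection{Instability Reveals the Label}

Let $\mathcal G=\{js_0/(16\ell^2):1\le j\le16\ell^2\}$. By the inequalities of Markov and Bernstein, every polynomial $q$ of degree at most $2\ell$ satisfies
\begin{equation}\label{grid}
\|q\|_{\mathcal E}\le C\max_{s\in\mathcal G}|q(s)|.
\end{equation}
Say that an instrument $K$ \emph{makes progress} if $\sum_j\Phi(GK_j)\le(1-\kappa^{13})\Phi(G)$.

\begin{lemma}\label{info}
Suppose that neither $F(0)$ nor any $\widehat F(s)$ with $s\in\mathcal G$ makes progress. Then $F(0)$, started from $\pi$, ends at a leaf of the plan with probability at least $1/2$.
\end{lemma}

\begin{proof}
By \eqref{drop}, the outcome of each of these instruments satisfies $\E\|\Gamma-I\|^2\le C\kappa^{13}$.

\emph{Step 1: other ways to stop.} By Markov's inequality, $F(0)$ ends at a node violating \eqref{reg} with probability $O(\kappa)$. The label $0$ has probability $O(\kappa^2)$, so the same bound holds for the second regularity condition. By \eqref{tube}, the probability that the state leaves the tube of its label before $F(0)$ ends is also $O(\kappa)$.

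Let $Q^\theta$ be the chain that picks a first inner node $v$ with probability $P(v)$ and otherwise ends at once. It then moves according to the $\lambda^\theta_u$ and halts according to the $\zeta_u$. By Lemma~\ref{tubes}(c), each inner node is reached under $Q^\theta$ and under $F(0)$ with probabilities in ratio $1+O(\kappa)$.

Let $\bar P(u)$ be the probability that $F(0)$ reaches $u$ and does not halt there. A path has at most $m$ last visits to types. Hence $\sum_u\bar P(u)\vartheta_u\le2m$, and halting at a stable node has probability at most $1/25$. It remains to bound the probability of reaching an unstable node.

\emph{Step 2: the label hardly affects the record.} Fix $s\in\mathcal G$. Let $\widehat Q^\theta$ be the law of the simulator's record when the first inner node is chosen as in $Q^\theta$ and later real moves are drawn from $\lambda^\theta_{\sigma,u}(\cdot\,;s)$. A real move to $\dagger$ ends the record. We claim that, in total variation,
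\begin{equation}\label{tv}
\|\widehat Q^\theta-\widehat Q^1\|\le C\kappa .
\end{equation}

Run the true simulator from $\pi$, and restrict to the event that its first move reaches an inner node. By \eqref{unif}, the posterior law of $\Theta$ given the record is within $O(\kappa)$ of uniform in mean. So the measures $\Pr(\text{record}\in\cdot\,,\Theta=\theta)$, $1\le\theta\le k$, differ by $O(\kappa)$. At a first inner node $v$,
\[
\pi^\theta M_v(s)=\bigl(\pi^\theta f_v^\theta(s)\bigr)\nu_v^\theta(s)+O(\kappa)P(v),\qquad \pi^\theta f_v^\theta(s)\ge cP(v).
\]
Therefore the laws of the records started from $\nu_v^\theta(s)$ and from $\nu_v^1(s)$ differ by $O(\kappa)$, on averaging with weights $P(v)$.

Identify all exits with $\dagger$. By Lemma~\ref{tubes}(b), the run from $\nu_v^\theta(s)$ agrees with $\widehat Q^\theta$, up to a negligible error, until a real move to an inner node leaves the $\theta$-tube. We bound the probability of that event.

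By Lemma~\ref{stable}, the run from $\pi$ makes a real move at $u$ with probability at most $2\bar P(u)$. It contains the runs from the $\nu_v^\theta(s)$ with weights at least $cP(v)$, up to a negligible error. By equality of types, the leaving probability is therefore at most
\[
C\sum_u\bar P(u)\sum_{v'}\nu_u^\theta\,(M_{v'}-T^\theta_{v'})\one+\negl ,
\]
where $v'$ ranges over the inner children of $u$. By Lemma~\ref{tubes}(c), this is at most a constant times the corresponding probability for $F(0)$, plus a negligible term. That probability is $O(\kappa)$ by Step 1. This proves \eqref{tv}.

\emph{Step 3: a Hellinger sum.} Put
\[
\mathsf h^\theta_{\sigma,u}(s)=\frac12\sum_v\Bigl(\sqrt{\lambda^\theta_{\sigma,u}(v;s)}-\sqrt{\lambda^1_{\sigma,u}(v;s)}\Bigr)^2,
\]
where $\dagger$ is included in the sum. Let $\mathcal L_t$ be the likelihood ratio process of $\widehat Q^\theta$ with respect to $\widehat Q^1$. It changes only at real moves. Under $\widehat Q^1$, a real move from $(\sigma,u)$ multiplies the conditional mean of $\sqrt{\mathcal L_t}$ by $1-\mathsf h^\theta_{\sigma,u}(s)$.

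By \eqref{tv}, the final mean of $\sqrt{\mathcal L_t}$ is at least $1-C\kappa$, and $\mathcal L_t$ ever falls below $1/4$ with probability $O(\kappa)$. So the expected sum of $\mathsf h$ over the real moves made before such a fall is $O(\kappa)$.

Call an inner node \emph{bad} if, for some $\theta$ and $s\in\mathcal G$, the $\widehat Q^1$-probability that a fall has occurred, given arrival at that node, exceeds $1/4$. By the definition of $w$, the sequence of nodes under $\widehat Q^1$ has law exactly $Q^1$. So a bad node is reached with probability at most $L^C\kappa$.

By \eqref{omega}, arrival at a given node is virtual with conditional probability $O(\delta m)$. Thus at a node $\sigma$ that is not bad, at least half of the arrivals are real and precede any fall. Let $\sum'$ denote summation over inner nodes $u$ with no bad node on the path to $u$, inclusive. We obtain, for all $\theta$ and $s\in\mathcal G$,
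\begin{equation}\label{hell}
{\sum_u}'\,\bar P(u)\sum_{\sigma\sim u}\omega(\sigma,u;s)\,\mathsf h^\theta_{\sigma,u}(s)\le C\kappa .
\end{equation}

\emph{Step 4: complex parameters.} For every $s\in\mathcal G$ we have
\[
\|\omega(\sigma,u)\|_{\mathcal E}\le C\ell^2\omega(\sigma,u;s)+\negl .
\]
Indeed, by \eqref{wbound} the first virtual move accounts for a factor $C\ell^2$. Each later factor $w$ varies with the parameter by a factor $1+O(\delta)$. If there are more than $1/\delta$ such factors, then $\omega$ is negligible.

Fix $x_0$ and $\theta$, and put
\[
V_u=\sum_v\frac{\|\Xi_u^\theta(v)\|^2_{\mathcal E}}{\lambda_u^\theta(v)+\lambda_u^1(v)},
\]
with $\dagger$ included and $0/0=0$. Each $\Delta^\theta_{\sigma,u}(v;\cdot)$ has degree at most $2\ell$. So Cauchy--Schwarz, Lemma~\ref{stable}, \eqref{grid} and \eqref{hell} give
\[
{\sum_u}'\,\bar P(u)V_u\le L^C\kappa .
\]

Consider $Y_t^\theta$ under $Q^\theta$, stopped at bad nodes and left unchanged by a move to $\dagger$. The squared norm of its increment from $u$ has conditional mean at most $CV_u$. The increment itself has conditional mean $-\Xi_u^\theta(\dagger)$. Since $\sum_u\bar P(u)(\lambda_u^\theta(\dagger)+\lambda_u^1(\dagger))\le C$, Cauchy--Schwarz bounds the expected sum of the norms of these drifts by $L^C\sqrt\kappa$.

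By Bernstein's inequality for trigonometric polynomials, the norm $\|\cdot\|_{\mathcal E}$ of a polynomial of degree $O(\Omega^2)$ is at most twice its maximum over $O(\Omega^2)$ fixed boundary points. A martingale $\mathcal M$ in $\ell_\infty^N$ that starts at zero satisfies
\[
\E\max_t\|\mathcal M_t\|^2\le C\ln(2N)\sum_t\E\|\mathcal M_{t+1}-\mathcal M_t\|^2 .
\]
This follows from the $2$-smoothness of $\ell_p$ for $p$ of order $\ln N$ and Doob's inequality; see \cite{Pinelis}. Hence $\E\max_t\|Y_t^\theta\|_{\mathcal E}\le L^C\sqrt\kappa$.

Summing over $x_0$ and $\theta$, we find that $F(0)$ reaches an unstable node with probability at most $L^C\sqrt\kappa/\delta$. We now fix $\kappa$ so that this is at most $1/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{piece}]
Suppose that $F(0)$ makes progress, or that it ends at a leaf with probability at least $1/2$. Then $K=F(0)$ satisfies \eqref{pieceeq}, by \eqref{drop}.

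Otherwise, Lemma~\ref{info} gives $s\in\mathcal G$ for which $\widehat F(s)$ makes progress. We have $s\ge\alpha$. Define $K$, on the disjoint union of the two outcome sets, by
\[
K=\bigl(F(0)-\alpha F(s),\ \alpha\widehat F(s)\bigr).
\]
Let $v(j)$ be the announced node. By \eqref{dom}, $K$ is an instrument of tame matrices. Merging the outcomes with the same $v(j)$ gives back $F(0)$. This proves the identity in \eqref{pieceeq}.

The first component of $K$ is $1-\alpha$ times an instrument. By Lemma~\ref{lewis},
\[
\sum_j\Phi(GK_j)\le(1-\alpha)\Phi(G)+\alpha(1-\kappa^{13})\Phi(G)=(1-\alpha\kappa^{13})\Phi(G).
\]

Finally, $F(0)$ is $\alpha'$-realizable with $\alpha'=L^C\alpha$. So $F(0)=(K'-\alpha'K'')/(1-\alpha')$, where $K'=F(0)+\alpha'D$ and $K''=F(0)+D\le2F(0)$ are nearly implementable. Thus $K$ is a signed mixture of nearly implementable instruments, with negative part at most $(4\alpha'+2\alpha)F(0)$. Lemma~\ref{signed} shows that $K$ is $L^C\alpha$-realizable.
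\end{proof}

\section{Converse Results for Discounted and Average Costs}\label{sec5}

In this section the channel is fixed and satisfies the following condition. It holds for every finite channel with positive entries, and for the channel that reveals nothing:
\begin{equation}\label{noisy}
r(\,\cdot\,|x)\le K\,r(\,\cdot\,|x')\quad\text{for all }x,x'\text{ and some }K<\infty.
\end{equation}

\begin{theorem}\label{converse}
Let $d\ge4$ and $\varepsilon\in(0,1)$, and let $r$ satisfy \eqref{noisy}. As $H\to\infty$, there are models with channel $r$ in which every $\Lambda$ with $J^*_\Lambda\le J^*+\varepsilon$ has at least $(\ln H)^{d-3-o(1)}$ elements. Consequently, for fixed $d\ge4$ and $\varepsilon\in(0,1)$,
\[
\log_2N(d,H,\varepsilon)=\Theta(\log\log H).
\]
\end{theorem}

\begin{proof}
Let $m=d-2$. The states are $0,1,\dots,m$, which cost nothing, and an absorbing trap, which costs one. The initial state is $0$.

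Put $B=(\ln H)^{m+1}$ and $D=\lfloor\ln H/\ln B\rfloor$. Choose $N\ge D^{m-1}/m$ distinct vectors $k_i\in\{1,\dots,D\}^m$ with a common coordinate sum, indexed by $i$ modulo $N$. Then $(\ln H)^{d-3-o(1)}\le N\le(\ln H)^m$. Let $q_i$ be the law on $\{0,\dots,m\}$ with $q_i(j)=B^{-k_i(j)}\ge1/H$ for $j\ge1$. If $i\ne i'$, then $q_i(j)\ge Bq_{i'}(j)$ for some $j\ge1$.

Let $\rho=(1-\varepsilon)/(2mH)$. There are $N$ actions. Action $i$ sends a state $j\ge1$ to the trap with probability $\rho/q_i(j)$. Whenever the next state is not the trap, it is drawn from $q_{i+1}$. Playing the actions in cyclic order enters the trap with probability at most $m\rho$ per stage. So $J^*\le m\rho H=(1-\varepsilon)/2$.

Now consider a deterministic policy that omits some action. Call $t\ge1$ a \emph{jump} if $a_t\ne a_{t-1}+1$. Any $N$ consecutive such times include a jump.

Condition on the past through $(x_{t-1},a_{t-1})$ and on $x_t$ not being the trap. Then $x_t$ has law $q_i$, where $i=a_{t-1}+1$. Let $E$ be the set of observations $y$ for which the chosen action $a(y)$ is a jump. By \eqref{noisy}, the probability of entering the trap at the next stage is at least
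\[
\sum_{j\ge1}\int_E\frac{\rho\,q_i(j)}{q_{a(y)}(j)}\,r(dy|j)\ge\frac{B\rho}{K}\Pr(y_t\in E).
\]
So the expected number of jumps made outside the trap is at most $K/(B\rho)$. The expected time outside the trap is therefore at most $N(1+K/(B\rho))=o(H)$. The policy has cost $1-o(1)$, and all $N$ actions are needed. The last assertion follows with Theorem~\ref{main}.
\end{proof}

\begin{corollary}
Let $d\ge5$ and $\varepsilon\in(0,1)$, and let $r$ satisfy \eqref{noisy}. For every $N_0$, there is a model with channel $r$ and an initial state in which no policy using at most $N_0$ actions is $\varepsilon$-optimal for the average cost.
\end{corollary}

\begin{proof}
Use the preceding model on $d-1$ states, with $H$ large, and add a cost-free absorbing state. From each state other than the trap, move to the new state with probability $1-\beta$, and otherwise move as before. The average cost of a policy is its probability of reaching the trap. This equals its normalized discounted cost in the preceding model.
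\end{proof}

\section{Discussion}\label{sec6}

For a fixed number $d\ge4$ of hidden states and fixed accuracy, order $\log\log H$ bits per stage are sufficient, and in the worst case necessary, to drive a memoryless actuator near optimally. The actuator's table depends on the dynamics, the cost and the discount factor, but not on the observation channel.

The dependence on $d$ is not determined. Our exponent $C(d)$ is exponential in $d$, because each application of Lemma~\ref{descent} takes a square root, while the exponent in Theorem~\ref{converse} is linear. We also do not bound the memory or the computation of the controller. It would be interesting to know whether a similar rate holds for natural classes of continuous hidden state spaces, or for action-dependent channels with infinitely many outputs.

\begin{thebibliography}{99}\small
\bibitem{AK} B. Awerbuch, R. Kleinberg, Online linear optimization and adaptive routing, J. Comput. System Sci. 74 (2008) 97--114.
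\bibitem{BV} J. Brody, E. Verbin, The coin problem and pseudorandomness for branching programs, Proc. FOCS, 2010.
\bibitem{CSZ} K. Chatterjee, R. Saona, B. Ziliotto, Finite-memory strategies in POMDPs with long-run average objectives, Math. Oper. Res. 47 (2022); arXiv:1904.13360.
\bibitem{CL} A. Condon, R. J. Lipton, On the complexity of space bounded interactive proofs, Proc. FOCS, 1989.
\bibitem{DKY} Y. E. Demirci, A. D. Kara, S. Y\"uksel, Average cost optimality of partially observed MDPs: contraction of non-linear filters, optimal solutions and approximations, arXiv:2312.14111.
\bibitem{DPY} Y. E. Demirci, S. Pradhan, S. Y\"uksel, Near optimal finite model POMDP approximation of controlled diffusion with partial information, arXiv:2610.28377.
\bibitem{DL} R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
\bibitem{GMR} N. Golowich, A. Moitra, D. Rohatgi, Planning in observable POMDPs in quasipolynomial time, arXiv:2201.04735.
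\bibitem{HL} O. Hern\'andez-Lerma, J. B. Lasserre, Discrete-Time Markov Control Processes, Springer, 1996.
\bibitem{KBY} A. D. Kara, E. Bayraktar, S. Y\"uksel, Near optimal approximations and finite memory policies for POMDPs with continuous spaces, arXiv:2410.02895.
\bibitem{Lewis} D. R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978) 207--212.
\bibitem{Pinelis} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994) 1679--1706.
\bibitem{SLY} N. Saldi, T. Linder, S. Y\"uksel, Asymptotic optimality and rates of convergence of quantized stationary policies in stochastic control, IEEE Trans. Automat. Control 60 (2015) 553--558.
\bibitem{SYL} N. Saldi, S. Y\"uksel, T. Linder, Near optimality of quantized policies in stochastic control under weak continuity conditions, J. Math. Anal. Appl. 435 (2016) 321--337; arXiv:1410.6985.
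\bibitem{SYL2} N. Saldi, S. Y\"uksel, T. Linder, Finite model approximations for partially observed Markov decision processes with discounted cost, arXiv:1710.07009.
\bibitem{Solan} E. Solan, Continuity of the value of competitive Markov decision processes, J. Theoret. Probab. 16 (2003) 831--845.
\bibitem{Sonin} I. M. Sonin, The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems, IMS Collections 4 (2008) 1--15.
\bibitem{Stein} J. Steinberger, The distinguishability of product distributions by read-once branching programs, Proc. CCC, 2013.
\bibitem{TBG} K. Temme, S. Bravyi, J. M. Gambetta, Error mitigation for short-depth quantum circuits, Phys. Rev. Lett. 119 (2017) 180509.
\end{thebibliography}

\end{document}
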